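# THE BEST DISTRIBUTION-FREE RATE FOR THE DELETED ESTIMATE WHEN LOCAL RULES BREAK TIES WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

Rogers and Wagner obtained distribution-free confidence intervals of length $O(n^{-1/2})$ about the deleted error estimate of a $k$-local rule. They broke ties in distance at random and left other methods open. We consider two states and all rules that depend deterministically on the new observation and on its unordered $k$ nearest neighbors, with every tied neighbor included. We assume that the rule is eventually no worse than a coin toss in certain problems with a constant observation. The best rate in this class is $n^{-\gamma}$, where $\gamma=(4-\sqrt7)/3=0.4514\ldots$. No such rule admits intervals of length $o(n^{-\gamma})$ at any fixed level, and an explicit version of the $k$-nearest neighbor rule attains $O(n^{-\gamma})$. If the rule may be chosen with knowledge of $n$, the best exponent is $5/11$.

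*Key words and phrases.* Deleted estimate, distribution-free bound, nearest neighbor rules, ties, lower bound.

## 1. Introduction

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed, with observations in $\mathbb R^d$ and states in $\{0,1\}$. A rule forms a decision $\hat\theta$ from $X$ and the data $D_n=((X_i,\theta_i))_{i\le n}$. Its probability of error and its deleted estimate are
$$L_n=P\{\hat\theta\ne\theta\mid D_n\},\qquad \hat L_n=\frac1n\sum_{i=1}^n I_{[\hat\theta_i\ne\theta_i]},$$
where $\hat\theta_i$ is the decision at $X_i$ with the $i$th pair removed. For $0<\alpha<1$, the shortest fixed-width distribution-free confidence interval centered at $\hat L_n$ has radius
$$\varepsilon_n(\alpha)=\inf\{\varepsilon:\ \sup P\{|\hat L_n-L_n|>\varepsilon\}\le\alpha\},$$
the supremum being over all distributions of $(X,\theta)$.

Rogers and Wagner (1978) proved that $E(\hat L_n-L_n)^2=O(k/n)$ for rules that use only the $k$ observations nearest to $X$. For fixed $k$ this gives $\varepsilon_n(\alpha)=O(n^{-1/2})$. They select among equidistant observations by means of auxiliary uniform variables. In their closing remarks they ask about other methods, such as letting all the tied observations vote. They suggest widening the notion of a local rule accordingly, and leave open when comparable bounds would hold. The question matters for discrete or rounded measurements, where repetitions are common and one may want the same data always to give the same decisions.

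We adopt the following wider notion. The *ball* of $x$ is the smallest closed ball about $x$ containing at least $k$ observations. A *$k$-ball rule* has the form
$$\hat\theta=g(X,\mathcal B),\tag{1.1}$$
where $g$ is measurable and $\mathcal B$ is the multiset of pairs $(X_i,\theta_i)$ with $X_i$ in the ball of $X$. The same $g$ is used for the deleted decisions. Such a rule may use everything in the ball, but it has no random numbers and does not see the order of the data.

Some requirement of quality is needed, since a constant rule is easy to validate. In a *one-point problem* at $x$, we have $X=x$ almost surely and $P\{\theta=1\}=p$, so that the Bayes error is $L^*=\min(p,1-p)$. Call a rule *sound* if there are $p_0\in(0,\frac12)$ and $n_0\ge k$ such that, for infinitely many $x$,
$$EL_n\le\tfrac12\quad\text{for all }n\ge n_0\tag{1.2}$$
in both one-point problems at $x$ with $L^*=p_0$. This asks very little. Any rule satisfying the inequality $\limsup EL_n\le2L^*$ of Cover and Hart (1967) in one-point problems is sound. Indeed, with $p_0=\frac15$ every $x$ has its own $n_0$, and infinitely many $x$ share one value because $\mathbb R^d$ is uncountable.

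Later bounds for nearest neighbor rules, such as those of Devroye and Wagner (1979a) and Celisse and Mary-Huard (2018), break ties at random or by index. The results closest to ours concern majority votes. The worst mean-square error of $\hat L_n$ for histogram rules has order $n^{-1/2}$ (Devroye, Györfi and Lugosi (1996), Chapter 24; see also Devroye and Wagner (1979b)). Nachum, Urbanke and Weinberger (2025, 2026) give mean-square lower bounds for cross-validation of the majority rule and of empirical risk minimizers. Mean-square lower bounds, however, do not bound $\varepsilon_n(\alpha)$ from below. In the majority example the damage comes from an event of probability about $n^{-1/2}$, and $\hat L_n-L_n$ is still of order $n^{-1/2}$ in probability.

Can a well-chosen sound rule of the form (1.1), then, keep intervals of length $O(n^{-1/2})$? It cannot, and the best possible exponent is irrational.

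## 2. Results

Fix $d,k\ge1$ and $0<\alpha<1$. Let $\omega_*=(\sqrt7-1)/2$ be the positive root of $2\omega(1+\omega)=3$, and put
$$\gamma=\frac{\omega_*}{1+\omega_*}=1-\frac{2\omega_*}3=\frac{4-\sqrt7}3 .$$

**THEOREM 2.1.** *Every sound $k$-ball rule satisfies*
$$\limsup_{n\to\infty}\,n^{\gamma}\varepsilon_n(\alpha)>0 .$$
*There is a sound $k$-ball rule with $\varepsilon_n(\alpha)\le Cn^{-\gamma}$, where $C$ depends only on $k$ and $\alpha$. It takes the ordinary majority vote whenever the ball contains exactly $k$ observations.*

Two companion results come from the same argument. The first holds at every large sample size, and so covers rules designed for a given $n$. The second shows that rules which learn faster are harder to validate.

**THEOREM 2.2.** *Every sound $k$-ball rule satisfies $\varepsilon_n(\alpha)\ge cn^{-5/11}$ for $n\ge n_1$, where $c>0$ and $n_1$ depend only on $k,\alpha,p_0,n_0$. For each $n$ there is a $k$-ball rule, sound with $p_0$ and $n_0$ independent of $n$, for which $\varepsilon_n(\alpha)\le C(k,\alpha)n^{-5/11}$.*

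**THEOREM 2.3.** *Let $0<\rho\le\frac12$ and $B\ge1$. If a $k$-ball rule satisfies*
$$EL_n-L^*\le Bn^{-\rho}\tag{2.1}$$
*for all $n\ge k$ in all one-point problems, then*
$$\liminf_{n\to\infty}\,n^{(1-\rho)/(2-\rho)}\varepsilon_n(\alpha)>0 .$$
*For $1-\omega_*\le\rho\le\frac12$, some $k$-ball rule satisfies (2.1) with $B=2$ and has $\varepsilon_n(\alpha)=O(n^{-(1-\rho)/(2-\rho)})$.*

All the proofs start from the contribution of a single atom $x$. Let $G(u,v)$ be the decision at $x$ when its ball consists of $u$ copies of $(x,1)$ and $v$ copies of $(x,0)$. Extend $G$ in any way to a $\{0,1\}$-valued function on $\mathbb Z^2$. Let $U,V$ be the numbers of these two pairs in the data, and let $a,b$ be their means. Put
$$S=U+V,\qquad m=a+b,\qquad p=a/m.$$
If $S>k$, the contribution of $x$ to $n(\hat L_n-L_n)$ is
$$\xi=U\,(1-G(U-1,V))+V\,G(U,V-1)-a\,(1-G(U,V))-b\,G(U,V).\tag{2.2}$$
We use (2.2) to define $\xi$ for all values of $S$. Clearly $|\xi|\le\max(S,m)$. Write $\xi=\xi^0+J$, where, with $G=G(U,V)$,
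$$\xi^0=(U-a)(1-G)+(V-b)G,$$
$$J=U\,[G-G(U-1,V)]-V\,[G-G(U,V-1)].$$

Call $(u,v)$ a *boundary point* if $G(u,v)$, $G(u-1,v)$ and $G(u,v-1)$ are not all equal. It is of the *first kind* if the last two differ, and of the *second kind* otherwise. Then
$$|J|=\begin{cases}0&\text{off the boundary},\\ U\text{ or }V&\text{at points of the first kind},\\ |U-V|&\text{at points of the second kind}.\end{cases}\tag{2.3}$$

In the *Poisson model*, $U$ and $V$ are independent Poisson variables with means $mp$ and $m(1-p)$. In that model $E\xi=0$, because $E[Uf(U-1)]=aEf(U)$ and similarly for $V$. For fixed $m$, let $h(p)=EG(U,V)$ in the Poisson model.

We prove the lower bounds first. In this part, the positive constants $c,C$ and the meaning of "large" may depend on $k,\alpha,p_0,n_0,B$ and the parameters $\omega,\beta$ below, but not otherwise on the rule. The first lemma says that a rule pays one penalty for changing its decision abruptly near $p=\frac12$, and another for remaining undecided farther away.

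**LEMMA 2.1.** *Let $\frac12\le\omega<1$, $\beta\ge1$, $W=\beta m^\omega$ and $w=W/m$. In the Poisson model the following hold for large $m$.*

(a) *If $h(\frac12-w)\le\frac14$ and $h(\frac12+w)\ge\frac34$, then $P\{|\xi|\ge m/4\}\ge c/W$ for some $p$.*

(b) *If $\omega>\frac12$, and some $p\in[p_0,1-p_0]$ has $|p-\frac12|\ge w$ and $\frac14\le h(p)\le\frac34$, then $P\{|\xi|\ge W\}\ge c/\sqrt m$ for that $p$.*

PROOF. (a) Some $p$ within $w$ of $\frac12$ has $h'(p)\ge m/(4W)$. Since
$$h'(p)=mE[G(U+1,V)-G(U,V+1)],$$
the point $(U+1,V+1)$ is of the first kind with probability at least $1/(4W)$.

For large $m$ we have $a,b\ge0.45m$. Let $R$ be the set of lattice points with $|u-a|,|v-b|\le m/20$. Then $(U+1,V+1)\notin R$ with probability at most $e^{-cm}$. Moreover,
$$P\{(U,V)=(u,v)\}=\frac{ab}{uv}\,P\{(U+1,V+1)=(u,v)\},$$
and $ab/(uv)\ge\frac12$ on $R$. Hence $(U,V)$ is a point of the first kind in $R$ with probability at least $1/(10W)$. At such a point (2.3) gives $|\xi|\ge0.4m-0.05m$.

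(b) Now let $R$ be the set of lattice points with $|u-a|,|v-b|\le3\sqrt m$. By Chebyshev's inequality it has probability at least $\frac89$. By Stirling's formula each of its points has probability between $c/m$ and $C/m$. Thus $G$ takes each of its two values on at least $cm$ points of $R$.

If $G$ is identically 0 on one row of $R$ and identically 1 on another, it is nonconstant on every column. Otherwise one of the two values fills no row. That value occurs in at least $c\sqrt m$ rows, and $G$ is nonconstant on each of them. In both cases $R$ contains at least $c\sqrt m$ boundary points, whose total probability is at least $c/\sqrt m$. Since $|a-b|\ge2W$, (2.3) shows that at these points
$$|\xi|\ge\min(p_0m,\,2W)-9\sqrt m\ge W.\qquad\square$$

To combine many atoms we use two known facts.

* *The Kolmogorov–Rogozin inequality* (Petrov (1975), Chapter III). Suppose each of $r$ independent variables gives mass at most $1-\delta$ to every closed interval of length $l$. Then their sum gives mass at most $C_0l'/(l\sqrt{r\delta})$ to every interval of length $l'\ge l$, where $C_0$ is absolute.
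* *Poisson approximation* (Barbour and Hall (1984)). The total variation distance between the binomial $(n,\pi)$ law and the Poisson law of the same mean is at most $\pi$.

**LEMMA 2.2.** *There are $K,c>0$, depending only on $k$ and $\alpha$, with the following property. Let*
$$0<\lambda\le m,\qquad q\le\lambda/m,\qquad \lambda^2q\ge Km .$$
*Suppose that, for a $k$-ball rule, infinitely many $x$ admit a value $p=p_x$ for which $P\{|\xi|\ge\lambda\}\ge q$ in the Poisson model. Then*
$$\varepsilon_n(\alpha)\ge c\lambda\Big(\frac q{mn}\Big)^{1/2}\qquad\text{whenever } Km/q\le n\le m^2 .$$

PROOF. The hypotheses give $m\ge\lambda\ge K$, so that $m$, $\lambda$ and $n$ are large when $K$ is.

We first show that $\delta=P\{\xi\notin I\}\ge q/10$ for every closed interval $I$ of length $\lambda/2$. This is clear if $I\subset(-\lambda,\lambda)$ or $\delta>\frac12$. In the remaining case $I$ lies at distance at least $\lambda/2$ from 0, and $E\xi=0$ gives
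$$\lambda/4\le E[|\xi|;\,\xi\notin I]\le2m\delta+E[S;\,S>2m]\le 2m\delta+\lambda/20 .$$
Thus $\delta\ge\lambda/(10m)\ge q/10$.

Put $\kappa=(1-\alpha)/5$, $r=\lfloor\kappa n/m\rfloor$ and $t=c_1\lambda\sqrt{rq}$, where $c_1\le1$ is chosen so that $8\sqrt{10}\,C_0c_1\le\kappa$. For $K$ large enough,
$$r\ge\frac{\kappa n}{2m},\qquad 4t\ge\frac\lambda2,\qquad \sqrt n\le t\le\frac n5 .$$
Take $r$ of the given points, $x_1,\dots,x_r$. Give $x_j$ mass $m/n$, with conditional probability $p_{x_j}$ of state 1. Put the remaining mass on a pair $(x_0,1)$, where $x_0$ is a further point. Let $\xi_j$ be the variable (2.2) at $x_j$, and let $N$ count the observations at $x_1,\dots,x_r$. Consider three events.

(i) $|\sum_{j=1}^r\xi_j|>2t$. With independent Poisson counts this fails with probability at most $\kappa$, by the Kolmogorov–Rogozin inequality. Given their total, the Poisson counts and the actual counts at $x_1,\dots,x_r$ have the same law. The actual failure probability is therefore at most $2\kappa$.

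(ii) $|N-rm|\le\sqrt n$. This fails with probability at most $\kappa$, by Chebyshev's inequality.

(iii) Each of the $r+1$ atoms is observed more than $k$ times. This fails with probability at most $(m+1)e^{-m/8}\le\kappa$.

All three hold with probability greater than $\alpha$. When they do, $n(\hat L_n-L_n)=\sum_{j=0}^r\xi_j$, and
$$\xi_0=(n-N)e'-(n-rm)e\qquad\text{with } e,e'\in\{0,1\}.$$
If $e=e'$, then $|\xi_0|\le\sqrt n\le t$. If $e\ne e'$, then $|\xi_0|\ge4n/5-\sqrt n$, whereas $|\sum_{j\ge1}\xi_j|\le\max(N,rm)\le n/5+\sqrt n$. Either way $n|\hat L_n-L_n|>t$. Hence $\varepsilon_n(\alpha)\ge t/n$. $\square$

PROOF OF THE LOWER BOUNDS. Let $h_s(p)=E[G(U,V)\mid S=s]$. In a one-point problem with $s\ge k$ observations,
$$EL_s=p+(1-2p)h_s(p).\tag{2.4}$$
At a point $x$ satisfying (1.2) we therefore have $h_s(p_0)\le\frac12\le h_s(1-p_0)$ for $s\ge n_0$. For large $m$ it follows that $h(p_0)<\frac34$ and $h(1-p_0)>\frac14$.

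Fix $\frac34<\omega<1$ and $\beta=1$. If the hypothesis of Lemma 2.1(b) fails at $x$, continuity forces $h<\frac14$ on $[p_0,\frac12-w]$ and $h>\frac34$ on $[\frac12+w,1-p_0]$. The hypothesis of (a) then holds. So, for each large $m$, one of the two parts applies at infinitely many $x$.

Apply Lemma 2.2 with $(\lambda,q)=(m/4,\,c/W)$ or $(W,\,c/\sqrt m)$, respectively. In both cases $q\le\lambda/m$ for large $m$, and $\lambda^2q/m\to\infty$. For each large $m$ we obtain at least one of the statements
$$\varepsilon_n(\alpha)\ge c\,(m^{1-\omega}/n)^{1/2}\qquad\text{for all } n\in[Cm^{1+\omega},\,m^2],\tag{2.5}$$
$$\varepsilon_n(\alpha)\ge c\,(m^{2\omega-3/2}/n)^{1/2}\qquad\text{for all } n\in[Cm^{3/2},\,m^2].\tag{2.6}$$

At the smallest admissible $n$, these bounds have orders $n^{-\omega/(1+\omega)}$ and $n^{-(1-2\omega/3)}$. Both equal $n^{-\gamma}$ when $\omega=\omega_*$. Letting $m\to\infty$ proves the lower bound of Theorem 2.1.

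For Theorem 2.2, take $\omega=\frac56$ and $m=(n/C)^{6/11}$. Every large $n$ then lies in both ranges, and both bounds have order $(m^{1/6}/n)^{1/2}\asymp n^{-5/11}$.

For Theorem 2.3, take $\omega=1-\rho$ and $\beta=8B$. By (2.1) and (2.4), for $s\ge m/2$,
$$h_s(\tfrac12-w)\le \frac{Bs^{-\rho}}{2w}\le\frac18,$$
and similarly $h_s(\frac12+w)\ge\frac78$. Lemma 2.1(a) thus applies at every $x$, and (2.5) holds for all large $m$. Now take $m=(n/C)^{1/(1+\omega)}$. $\square$

We turn to the rules that attain these bounds. Let $\frac12\le\omega\le\frac56$ and $1\le T\le\infty$. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer, and set
$$A(s)=\min(s,T)^\omega,\qquad\tau(s)=A(s)\,\langle\sqrt s\rangle .$$
The *zigzag rule* lists the distinct observed locations by their distance from $x$, with equidistant locations in lexicographic order. It collects all the observations at successive locations until it has at least $k$. Let $u$ and $v$ count the states 1 and 0 among them. If $u+v=k$, it decides 1 exactly when $u>v$. If $u+v>k$, it decides 1 exactly when
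$$u-v>\tau(u+v).\tag{2.7}$$
This is a $k$-ball rule. Its threshold sweeps a range of order $A(m)$ while the total count moves by about one standard deviation, so that the count takes over part of the work of a random number.

In a one-point problem put $\nu=2p-1$. The excess error $EL_n-L^*$ is $|\nu|$ times the probability of choosing the less likely state. If $|\nu|\ge n^{\omega-1}$, that choice requires $|U-V-\nu n|\ge|\nu|n/2$, which has probability at most $2/(|\nu|\sqrt n)$. Hence, for every $\nu$,
$$EL_n-L^*\le2n^{\omega-1}.\tag{2.8}$$
In particular, all zigzag rules are sound with $p_0=\frac14$ and $n_0=\max(k,8^6)$.

From here on, constants depend only on $k$.

**THEOREM 2.4.** *Suppose either that $\frac12\le\omega\le\omega_*$ and $T=\infty$, or that $\omega=\frac56$ and $T=n^{6/11}$. For every distribution of $(X,\theta)$, every $n>k$ and every $z>0$, the zigzag rule satisfies*
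$$P\{|\hat L_n-L_n|>z\,n^{-\omega/(1+\omega)}\}\le C\,(z^{-1}+n^{-1/6}).$$

We need one lemma for frequent atoms and another for the rest of the space. Let $J_1$ and $J_2$ be the parts of $J$ on boundary points of the first and second kind. We use (2.7) to define $G$ at all integer pairs with $u+v>k$.

**LEMMA 2.3.** *For the zigzag rule, all $p$, and large $s$,*
$$P\{J\ne0\mid S=s\}\le Cs^{-1/6}.$$
*In the Poisson model, for all $p$, large $m$, and $j=1,2$,*
$$E|J_1|^j\le Cm^j/A(m),\qquad E|J_2|^j\le CA(m)^j/\sqrt m .$$

PROOF. Write $s=u+v$ and $y=u-v$. For $s\ge k+2$, the three decisions defining a boundary point compare $y$ with $\tau(s)$ and $\tau(s-1)\pm1$. Since $y$ has the parity of $s$, each $s$ has exactly one point of the first kind. Also $0\le A'\le1$ on $[1,\infty)$, so every boundary point satisfies
$$|y-\tau(s)|\le2+A(s)/\sqrt s .$$
For large $s$ there are thus at most $C(1+A(s)/\sqrt s)$ boundary points with total $s$. Each of them has $|y|\le4A(s)\le s/2$ and $|y-\tau(s)|\le\sqrt s$.

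For such a point, Stirling's formula and Pinsker's inequality give
$$P\{U-V=y\mid S=s\}\le Cs^{-1/2}e^{-(y-\nu s)^2/(2s)}\le Cs^{-1/2}\phi(s),\tag{2.9}$$
where $\nu=2p-1$ and $\phi(s)=\exp\{-(\tau(s)-\nu s)^2/(4s)\}$. The first assertion follows from $\phi\le1$ and $A(s)\le s^{5/6}$.

Next we show that
$$E[\phi(S);\ m/2\le S\le2m]\le C\min\{1,\sqrt m/A(m)\}.\tag{2.10}$$
We may suppose that $A(m)\ge20\sqrt m$. On $[m/2,2m]$ we have $A(m)/2\le A(s)\le2A(m)$. Cut this interval at the points $l^2/4$, $l$ an integer. On each piece $\langle\sqrt s\rangle$ has derivative $\pm1/(2\sqrt s)$ with a fixed sign. Hence $\tau(s)-\nu s$ is monotone there, with slope of absolute value at least
$$\frac{A(m)}{4\sqrt{2m}}-\frac32\ge\frac{A(m)}{10\sqrt m}.$$
Comparison with a Gaussian integral bounds the sum of $\phi$ over the integers of one piece by $C(1+m/A(m))\le Cm/A(m)$.

Each window $[m+i\sqrt m,\,m+(i+1)\sqrt m)$ meets a bounded number of pieces. For $s\in[m/2,2m]$ in that window, $P\{S=s\}\le Cm^{-1/2}e^{-ci^2}$. Summing over $i\in\mathbb Z$ proves (2.10).

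By (2.9) and (2.10), the points of the first kind with $m/2\le s\le2m$ have total probability at most $C/A(m)$. All the boundary points in this range have total probability at most
$$C\Big(1+\frac{A(m)}{\sqrt m}\Big)\frac1{\sqrt m}\min\Big\{1,\frac{\sqrt m}{A(m)}\Big\}\le\frac C{\sqrt m}.$$
In this range (2.3) gives $|J_1|\le2m$ and $|J_2|\le8A(m)$. Outside it, $|J|\le S$ and the contribution to either moment is at most $Ce^{-cm}$. $\square$

The next lemma is a form of the argument of Rogers and Wagner.

**LEMMA 2.4.** *Let $\zeta,\zeta_1,\dots,\zeta_N$ be independent and identically distributed, with $N\ge2$. Let $f(z;D)\in\{0,1\}$ be symmetric in the sample $D$, and let $F(D)$ be its mean over $z=\zeta$. Put*
$$\sigma_j=P\{f(\zeta;\zeta_1,\dots,\zeta_j)\ne f(\zeta;\zeta_2,\dots,\zeta_j)\}.$$
*With $D=(\zeta_1,\dots,\zeta_N)$, and with superscripts denoting deletion,*
$$E\Big(\sum_if(\zeta_i;D^i)-NF(D)\Big)^2\le N+2N^2(\sigma_{N-1}+\sigma_N).$$

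PROOF. Let $e_i=f(\zeta_i;D^i)-F(D^i)$ and $e_{ij}=f(\zeta_i;D^{ij})-F(D^{ij})$. Both have mean zero over $\zeta_i$, and $e_{ij}$ does not involve $\zeta_j$. Thus, for $i\ne j$,
$$Ee_ie_j=E(e_i-e_{ij})(e_j-e_{ji})\le E(e_i-e_{ij})^2\le\sigma_{N-1}.$$
It follows that $E(\sum e_i)^2\le N/4+N^2\sigma_{N-1}$. By Jensen's inequality, $E(\sum_i[F(D^i)-F(D)])^2\le N^2\sigma_N$. These two bounds give the lemma. $\square$

PROOF OF THEOREM 2.4. We may take $n$ large. Put $t=n^{1/(1+\omega)}$, so that $n^{6/11}\le t\le T$. Call an atom of $X$ *heavy* if its expected count is at least $m_1=16(k+\log n)$, and call every other location *light*. With probability at least $1-1/n$, every heavy atom is observed more than $k$ times. In that case
$$n(\hat L_n-L_n)=\Delta+\sum_{x\text{ heavy}}\xi_x,\tag{2.11}$$
where
$$\Delta=\sum_{i:\,X_i\text{ light}}I_{[\hat\theta_i\ne\theta_i]}-nP\{X\text{ light},\,\hat\theta\ne\theta\mid D_n\}.$$

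*Light locations.* Let $N$ be the number of light observations and $Q$ their largest multiplicity. Conditioning on each $X_i$ in turn gives $Ee^Q\le1+n\exp\{1+(e-1)m_1\}$, so that $EQ\le C\log n$.

Condition on the indices and values of the heavy pairs. The light pairs are then independent draws from the law of $(X,\theta)$ given that $X$ is light. Let $f$ be the error indicator, with the heavy data held fixed. A decision collects at most $k+Q$ light observations, and deleting any other light observation leaves it unchanged. By symmetry, $j\sigma_j$ is at most the conditional mean of $k+Q$ for $j=N-1,N$.

Now $\Delta$ differs from the quantity in Lemma 2.4 by $(N-EN)F(D)$, and that quantity is at most 1 in absolute value when $N\le1$. Hence $E\Delta^2\le Cn\log n$, and $E|\Delta|\le Ct$.

*Atoms of mass greater than $\frac14$.* There are at most three. For each of them $E|\xi^0|\le\sqrt n$, and Lemma 2.3 gives
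$$P\{J\ne0\}\le P\{S<n/8\}+Cn^{-1/6}\le Cn^{-1/6}.$$

*The other heavy atoms.* Divide them into at most four groups, each of mass $\pi\le\frac12$. The counts in one group have a bounded density with respect to independent Poisson counts of the same means. Indeed, when their total is $j$, the density is
$$\frac{P\{\mathrm{Poisson}(n-n\pi)=n-j\}}{P\{\mathrm{Poisson}(n)=n\}}\le C .$$
It is therefore enough to prove $E|\sum\xi_x|\le Ct$ for one group in the Poisson model. There $E\xi_x=0$, so we may center $\xi^0$, $J_1$ and $J_2$ separately. The terms $\xi^0$ contribute at most $\sqrt n$.

For the other terms, use variances at atoms with $m\le\mu$ and absolute moments at the rest. Since the values of $m$ add up to at most $n$,
$$E\Big|\sum_x(J_{i,x}-EJ_{i,x})\Big|\le\Big(n\sup_{m\le\mu}\frac{EJ_i^2}m\Big)^{1/2}+2n\sup_{m>\mu}\frac{E|J_i|}m,\tag{2.12}$$
the suprema being over the atoms of the group. We apply Lemma 2.3 to (2.12).

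* For $J_1$ take $\mu=t$. The bound is $C(nt^{1-\omega})^{1/2}+Cnt^{-\omega}=2Ct$.
* For $J_2$ with $T=\infty$ take $\mu=n^{2/3}$. The bound is $C(\sqrt n+n^{2\omega/3})$, which is $O(t)$ because $\omega\le\omega_*$.
* For $J_2$ with $\omega=\frac56$ and $T=t$ take $\mu=\infty$. Since $A(m)^2m^{-3/2}\le t^{1/6}$, the bound is $C(nt^{1/6})^{1/2}=Ct$.

Outside an event of probability $Cn^{-1/6}$, then, $n(\hat L_n-L_n)$ equals a variable of mean absolute value at most $Ct$. Markov's inequality completes the proof. $\square$

PROOF OF THE UPPER BOUNDS. Apply Theorem 2.4 with $z=2C/\alpha$, together with (2.8). Take $(\omega,T)=(\omega_*,\infty)$ for Theorem 2.1, $(\frac56,n^{6/11})$ for Theorem 2.2, and $(1-\rho,\infty)$ for Theorem 2.3. The finitely many $n$ with $Cn^{-1/6}>\alpha/2$ are absorbed into the constant. $\square$

The argument for (2.8) also shows that a simple majority satisfies (2.1) with $\rho=\frac12$. This gives a negative answer for the particular method that Rogers and Wagner mention.

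**COROLLARY.** *A $k$-ball rule that follows the majority of all the observations in the ball, whenever there is one, has $\liminf n^{1/3}\varepsilon_n(\alpha)>0$.*

## 3. Remarks

Soundness cannot be dropped, even among versions of the $k$-nearest neighbor rule. Order the pairs by distance, then lexicographically by location, then with state 1 before state 0, and take a vote of the first $k$. This is a $k$-ball rule with $\sigma_j\le k/j$, so Lemma 2.4 gives $E(\hat L_n-L_n)^2=O(k/n)$. In a one-point problem with $p>0$, however, its error tends to $1-p$. Theorem 2.1 shows that every $k$-ball rule with root-$n$ intervals has a defect of this sort: it must violate (1.2).

The distributions used in the lower bounds have finite support and vary with $n$. Only repeated observations are needed, so the difficulty is already present when $d=k=1$. The constants in the upper bounds do not depend on $d$. With more than two states, the lower bounds remain valid for rules that always choose a state present in the ball. The upper bounds have been proved only for two states.

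Stabilizing a decision by moving its threshold at random is a familiar device; it is used, for example, by Impagliazzo, Lei, Pitassi and Sorrell (2022). The zigzag rule draws its randomness from the number of repetitions. Deleting an observation changes that number, which creates the boundary points of the second kind. Lemma 2.1 shows that no sound rule can make both kinds negligible, and $\gamma$ is the exponent at which their effects balance.

Finally, the theorems concern the deleted estimate and rules of the form (1.1). They make no claim about other estimates of $L_n$, or about rules that break ties by looking at data outside the ball.
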